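\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=28mm]{geometry}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\bsx}{{\boldsymbol x}}
\newcommand{\bst}{{\boldsymbol t}}
\newcommand{\bszero}{{\boldsymbol 0}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\nav}{\textnormal{n-av}}

\title{The Optimal Density for the Generalized Discrepancy of Random Points:\\
a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Novak and Pillichshammer found an optimal product density for the generalized
$L_p$-discrepancy of random points, and stated an asymptotic bound with the
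factor $((p+2)/(p+1))^{d/2}$ for the normalized $p$-average of this
discrepancy. We replace their use of the calculus of variations by the
expansion of one square. For every $p\in[1,\infty)$ this shows that their
density is the unique global minimizer of the underlying functional.

We prove their asymptotic bound, unchanged, for $1\le p<5$. For $p\ge5$ it is
false as stated, since the $p$-average is infinite for every number $N$ of
points. If the quadrature weights are truncated at $N^{-1/2}$, the bound holds
for all $p\in[1,\infty)$, with the same density and the same constant. In
fixed dimension, the probability that the truncation changes any weight tends
to zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Averaging over random points is a standard source of upper bounds for the
$L_p$-discrepancy in high dimension $d$. For $N$ independent uniform points,
the limit of the rescaled average as $N\to\infty$ was computed by
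Steinerberger~\cite{St2010} and by Hinrichs and Weyhausen~\cite{HW12}. After
normalization it grows with the dimension like $((2p+2)/(p+2))^{d/p}$. For
non-negative weights some exponential growth is unavoidable; see \cite{NP24}
for $1<p<\infty$ and \cite{DS26} for $p=1$.

Novak and Pillichshammer~\cite{NP} proposed to lower the base by importance
sampling. They draw the points from a product density $\varrho^{\otimes d}$,
weight each point by the reciprocal of the density, and choose $\varrho$ to
minimize a one-dimensional functional $J$. Their main result
\cite[Theorem~2]{NP} describes the minimizer $\varrho^\ast$ by an implicit
equation and asserts, for all $p\in[1,\infty)$, an asymptotic bound with base
\[
\Bigl(\frac{p+2}{p+1}\Bigr)^{1/2}.
\]
For $p=2$ the density goes back to Plaskota, Wasilkowski and
Zhao~\cite{Petal}. For general $p$ we know of no proof other than that of
\cite{NP}.\footnote{All references to \cite{NP}, including the correction,
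concern the arXiv version of December 2025. We have not compared it with the
journal article \cite{NPj}.}

\medskip

The first purpose of this note is to simplify the optimization. The argument
in \cite{NP} introduces a Lagrange multiplier, integrates the Beltrami
identity, eliminates two constants from a nonlinear system, and then minimizes
over a remaining parameter. None of this is needed. Let $S$ be the primitive
of $1/\varrho$. For an explicit function $g$, expanding the square gives
\[
0\le\int_0^1\frac{(g(S(x))-\varrho(x))^2}{\varrho(x)}\rd x
\le\frac2p\Bigl(\frac{J(\varrho)}{J(\varrho^\ast)}-1\Bigr)
\]
whenever $J(\varrho)<\infty$. This proves global optimality and uniqueness for
all $p\in[1,\infty)$, whereas the Euler--Lagrange equation by itself is only a
necessary condition.

\medskip

The second purpose is to settle the passage to the limit $N\to\infty$. In
\cite{NP} it is taken over from the uniform case \cite{HW12}, where the
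summands are bounded. But $\varrho^\ast(t)$ vanishes like $\sqrt{1-t}$, so the
weights are unbounded, and this matters. We prove the stated bound for
$1\le p<5$ and show that its left-hand side is infinite for $p\ge5$. Thus the
theorem cannot be proved in its printed range. The defect is caused by rare
large weights. Once these are truncated, the same proof gives the same bound
for every $p\in[1,\infty)$.

\medskip

Section~\ref{sec:back} contains the notation and the textbook facts that we
use. Section~\ref{sec:p2} treats $p=2$ as a guide; it is not needed later. The
main theorem and its proof are in Section~\ref{sec:generalp}, and
Section~\ref{sec:stab} comments on large weights and lists some questions.

\section{Background}\label{sec:back}

\paragraph{Generalized discrepancy.}
Let $p\in[1,\infty)$. For points $\cP=(\bst_1,\dots,\bst_N)$ in $[0,1)^d$ and
weights $\cA=(a_1,\dots,a_N)$ put
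\[
\Delta_{\cP,\cA}(\bsx)=\sum_{k=1}^N a_k\mathbf 1_{[\bszero,\bsx)}(\bst_k)-x_1\cdots x_d,
\qquad
L_{p,N}(\cP,\cA)=\|\Delta_{\cP,\cA}\|_p ,
\]
where $\|\cdot\|_p$ is the norm of $L_p([0,1]^d)$. This is the worst-case error
of the rule $\sum_k a_kf(\bst_k)$ in an anchored Sobolev space
\cite[Section~9.8]{NW10}. The empty rule has discrepancy $(p+1)^{-d/p}$.

\paragraph{Random points.}
By a density we mean a probability density $\varrho$ on $[0,1]$ that is
positive almost everywhere. Let $\bst_1,\bst_2,\ldots$ be independent with
density $\varrho_d=\varrho^{\otimes d}$, and let
\[
W_k=\frac1{\varrho_d(\bst_k)},\qquad a_k=\frac{W_k}{N}.
\]
As in \cite{NP}, the normalized $p$-average is
\[
\nav_p(N,d,\varrho_d)=(p+1)^{d/p}\,\E\bigl[L_{p,N}(\cP,\cA)^p\bigr]^{1/p}.
\]
We write $\nav_p^{\rm tr}(N,d,\varrho_d)$ for the same quantity with the
\emph{truncated weights} $\min(a_k,N^{-1/2})$. Truncating importance weights
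at this level is a device of Ionides~\cite{Io08}.

\paragraph{The functional $J$.}
The following reduction is the one used in \cite{NP}. Define
\[
S_\varrho(x)=\int_0^x\frac{\rd t}{\varrho(t)},
\qquad
J(\varrho)=\int_0^1S_\varrho(x)^{p/2}\rd x .
\]
(A function $\varrho$ that vanishes on a set of positive measure has
$J(\varrho)=\infty$, so our positivity convention loses nothing.) For fixed
$\bsx$, the variables $X_k(\bsx)=W_k\mathbf 1_{[\bszero,\bsx)}(\bst_k)$ are
i.i.d.\ with mean $x_1\cdots x_d$ and second moment $\prod_jS_\varrho(x_j)$.
Hence
\[
Z_N(\bsx):=\sqrt N\,\Delta_{\cP,\cA}(\bsx)
=\frac1{\sqrt N}\sum_{k=1}^N\bigl(X_k(\bsx)-x_1\cdots x_d\bigr)
\]
has mean zero and variance
$\sigma(\bsx)^2=\prod_jS_\varrho(x_j)-\prod_jx_j^2$. By Tonelli's theorem,
\begin{equation}\label{eq:red}
N^{p/2}\,\nav_p(N,d,\varrho_d)^p=(p+1)^d\int_{[0,1]^d}\E|Z_N(\bsx)|^p\rd\bsx,
\qquad
\|\sigma\|_p^p\le J(\varrho)^d .
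\end{equation}
Following \cite{NP}, we call a density \emph{optimal} if it minimizes $J$.

\paragraph{Tools from probability.}
Besides the central limit theorem we use two standard facts.

\emph{Convergence of moments} \cite[Theorem~25.12]{Bi95}. If $V_N\to V$ in
distribution and $\sup_N\E|V_N|^m<\infty$ for some $m>p$, then
$\E|V_N|^p\to\E|V|^p$.

\emph{Rosenthal's inequality} \cite{Ro70}. For each $m\ge2$ there is a constant
$C_m$ such that all i.i.d.\ $\xi_1,\dots,\xi_N$ with finite $m$th moment
satisfy
\begin{equation}\label{eq:ros}
\E\Bigl|\frac1{\sqrt N}\sum_{k=1}^N(\xi_k-\E\xi_k)\Bigr|^m
\le C_m\Bigl((\E\xi_1^2)^{m/2}+N^{1-m/2}\,\E|\xi_1|^m\Bigr).
\end{equation}

Finally, $Y$ denotes a standard normal variable, and
\[
\gamma_p:=(\E|Y|^p)^{1/p}
=\frac{\sqrt2}{\pi^{1/(2p)}}\,\Gamma\Bigl(\frac{p+1}2\Bigr)^{1/p}.
\]

\section{The optimal density for $p=2$}\label{sec:p2}

For $p=2$ no limit is needed, and the result is well known.

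\begin{thm}[{\cite[Theorem~1]{NP}; see also \cite{Petal}}]
For all $N,d\in\N$ and every density $\varrho$,
\[
\nav_2(N,d,\varrho_d)^2\ge\frac{(4/3)^d-1}{N},
\]
with equality exactly when $\varrho(t)=\frac32\sqrt{1-t}$ almost everywhere.
\end{thm}

\begin{proof}
Since $\E Z_N^2=\sigma^2$, the left-hand side is $((3J(\varrho))^d-1)/N$. By
the Cauchy--Schwarz inequality,
\[
J(\varrho)=\int_0^1\frac{1-t}{\varrho(t)}\rd t
\ge\Bigl(\int_0^1\sqrt{1-t}\rd t\Bigr)^2=\frac49,
\]
with equality exactly when $\varrho(t)$ is proportional to $\sqrt{1-t}$.
\end{proof}

This minimizer satisfies $\varrho=\frac32(1-\frac34S_\varrho)$. For other $p$,
too, the optimal density is a simple function of $S_\varrho$, although it is a
complicated function of $t$. That relation appears near the end of the proof
in \cite{NP}. We take it as the definition of the density.

\section{The optimal density for general $p$}\label{sec:generalp}

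For uniform points, the results of \cite{HW12,St2010} give
\[
\lim_{N\to\infty}N^{1/2}\,\nav_p(N,d,1)
\le\gamma_p\Bigl(\frac{2p+2}{p+2}\Bigr)^{d/p}.
\]
As in those papers and in \cite{NP}, the constant $\gamma_p$ will come from
the central limit theorem at a fixed $\bsx$. Theorem~2 of \cite{NP} consists of
the description of $\varrho^\ast$ in part~(a) below and of the inequality in
\eqref{eq:main}, which is asserted there for all $p\in[1,\infty)$. Parts (c)
and~(d) are the correction.

\begin{thm}\label{thm:main}
Let $p\in[1,\infty)$ and $d\in\N$.
\begin{enumerate}
\item[\rm(a)] Up to null sets there is exactly one optimal density
$\varrho^\ast$, and
\[
J(\varrho^\ast)=J^\ast:=\frac1{p+1}\Bigl(\frac{p+2}{p+1}\Bigr)^{p/2}.
\]
For $t\in[0,1]$, the value $\varrho^\ast(t)$ is the unique solution
$y\in[0,\frac{p+1}p]$ of
\begin{equation}\label{eq:rho}
t=\Bigl(1-\frac{p\,y}{p+1}\Bigr)^{2/p}\Bigl(1+\frac{2y}{p+1}\Bigr).
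\end{equation}
In particular,
$\varrho^\ast(t)=1+2\cos\bigl(\frac13\arccos(2t-1)+\frac{4\pi}3\bigr)$ if
$p=1$, and $\varrho^\ast(t)=\frac32\sqrt{1-t}$ if $p=2$.

\item[\rm(b)] If $p<5$, then, with $\sigma$ formed from $\varrho^\ast$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}N^{1/2}\,\nav_p(N,d,\varrho_d^\ast)
=\gamma_p\,(p+1)^{d/p}\|\sigma\|_p
\le\gamma_p\Bigl(\frac{p+2}{p+1}\Bigr)^{d/2}.
\end{equation}

\item[\rm(c)] If $p\ge5$, then $\nav_p(N,d,\varrho_d^\ast)=\infty$ for every
$N\in\N$.

\item[\rm(d)] For every $p\in[1,\infty)$, \eqref{eq:main} holds with
$\nav_p^{\rm tr}$ in place of $\nav_p$. The probability that the truncation
changes at least one weight tends to $0$ as $N\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put
\[
b=\frac{p+2}{p+1},\qquad
g(s)=\frac{p+1}{p}\max\bigl(1-(s/b)^{p/2},0\bigr),\qquad
G(s)=\int_0^sg(u)\rd u\qquad(s\ge0).
\]
Since $\int_0^1(1-u^{p/2})\rd u=\frac p{p+2}$ and
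$\int_0^1(1-u^{p/2})^2\rd u=\frac{p^2}{(p+1)(p+2)}$, we have
\begin{equation}\label{eq:g}
\int_0^bg(s)\rd s=\int_0^bg(s)^2\rd s=1 .
\end{equation}
For $s\in[0,b]$ the definitions give
\begin{equation}\label{eq:gG}
\Bigl(\frac sb\Bigr)^{p/2}=1-\frac{p\,g(s)}{p+1},
\qquad
G(s)=\frac sb\cdot\frac{p+2-2(s/b)^{p/2}}{p}
=\frac sb\Bigl(1+\frac{2g(s)}{p+1}\Bigr).
\end{equation}

\emph{The density.} Let $S^\ast:[0,1]\to[0,b]$ be the inverse of $G|_{[0,b]}$,
and define $\varrho^\ast=g\circ S^\ast$. The substitution $t=G(s)$ gives
$\int_0^1\varrho^\ast=\int_0^bg^2=1$, so $\varrho^\ast$ is a density. On
$[0,1)$ we have $(S^\ast)'=1/\varrho^\ast$, so $S^\ast=S_{\varrho^\ast}$. Now
put $s=S^\ast(t)$ in \eqref{eq:gG}. Integrating the first identity over $t$
gives $J(\varrho^\ast)=b^{p/2}/(p+1)=J^\ast$. The two identities together say
that the right-hand side of \eqref{eq:rho} at $y=g(s)$ equals $G(s)$. As $g$
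maps $[0,b]$ onto $[0,\frac{p+1}p]$, the unique solution of \eqref{eq:rho} in
this interval is $y=\varrho^\ast(t)$.

For $p=2$, equation \eqref{eq:rho} reads $t=1-\frac49y^2$. For $p=1$ write
$y=1+2\cos\theta$ with $\theta\in[\frac{4\pi}3,\frac{5\pi}3]$; then it reads
$2t-1=4\cos^3\theta-3\cos\theta=\cos3\theta$. This gives both closed forms.

\emph{Optimality.} Let $\varrho$ be a density with $J(\varrho)<\infty$. Then
$S=S_\varrho$ is finite and locally absolutely continuous on $[0,1)$, with
$S'=1/\varrho$ almost everywhere. The substitution $s=S(x)$ with \eqref{eq:g},
and the definition of $g$, give respectively
\[
\int_0^1\frac{g(S(x))^2}{\varrho(x)}\rd x=\int_0^{S(1)}g(s)^2\rd s\le1,
\qquad
\int_0^1g(S(x))\rd x\ge\frac{p+1}p-\frac{J(\varrho)}{pJ^\ast}.
\]
Expanding the square and using $\int_0^1\varrho=1$, we obtain
\begin{equation}\label{eq:square}
0\le\int_0^1\frac{(g(S(x))-\varrho(x))^2}{\varrho(x)}\rd x
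\le2-2\int_0^1g(S(x))\rd x
\le\frac2p\Bigl(\frac{J(\varrho)}{J^\ast}-1\Bigr).
\end{equation}
Hence $J(\varrho)\ge J^\ast$. If equality holds, then $\varrho=g\circ S$
almost everywhere, so $G(S(x))=\int_0^xg(S(t))/\varrho(t)\rd t=x$ for $x<1$.
Thus $S=S^\ast$ on $[0,1)$ and $\varrho=\varrho^\ast$ almost everywhere.

\medskip

(b) From now on $\varrho=\varrho^\ast$, so that
$\E X_1(\bsx)^2\le\E W_1^2=S^\ast(1)^d=b^d$. We write $\asymp$ for two-sided
bounds with positive constants that depend only on $p$. The function $g$ is
continuous and positive on $[0,b)$, and it has a nonzero left derivative at
its zero $b$. So $g(s)\asymp b-s$ and $1-G(s)=\int_s^bg\asymp(b-s)^2$ on
$[0,b]$, which gives $\varrho^\ast(t)\asymp\sqrt{1-t}$ on $[0,1]$. Therefore,
for $m\ge1$,
\begin{equation}\label{eq:M}
M_m:=\int_{[0,1]^d}\E X_1(\bsx)^m\rd\bsx
=\Bigl(\int_0^1\frac{1-t}{\varrho^\ast(t)^{m-1}}\rd t\Bigr)^d<\infty
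\quad\Longleftrightarrow\quad m<5 .
\end{equation}

Let $U$ be uniform on $[0,1)^d$ and independent of the points and of $Y$. For
each $\bsx$, the central limit theorem gives $Z_N(\bsx)\to\sigma(\bsx)Y$ in
distribution. By bounded convergence, $Z_N(U)\to\sigma(U)Y$ in distribution.
Choose $m$ with $\max(p,2)<m<5$. Integrating \eqref{eq:ros} over $\bsx$ gives
\[
\E|Z_N(U)|^m\le C_m\bigl(b^{dm/2}+M_m\bigr)<\infty\qquad\text{for all }N .
\]
Hence $\E|Z_N(U)|^p\to\gamma_p^p\|\sigma\|_p^p$. Together with \eqref{eq:red}
and $(p+1)J^\ast=b^{p/2}$, this proves \eqref{eq:main}.

\medskip

(c) All weights are non-negative, so
$X_1(\bsx)\le N(|\Delta_{\cP,\cA}(\bsx)|+1)$. If $\nav_p(N,d,\varrho_d^\ast)$
is finite for some $N$, then $M_p$ is finite, and $p<5$ by \eqref{eq:M}.

\medskip

(d) The truncation replaces $X_k$ by $\widetilde X_k=\min(X_k,\sqrt N)$, and
$Z_N$ by
$\widetilde Z_N(\bsx)=N^{-1/2}\sum_k(\widetilde X_k(\bsx)-x_1\cdots x_d)$.
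Since $\E W_1^2<\infty$, we have
$\eta_N:=\E[W_1^2\mathbf 1_{\{W_1>\sqrt N\}}]\to0$. Some weight is changed with
probability at most $N\,\PP(W_1>\sqrt N)\le\eta_N$. In particular,
$\widetilde Z_N(U)$ also tends to $\sigma(U)Y$ in distribution. For $m=p+1$
and every $\bsx$,
\[
|\E\widetilde Z_N(\bsx)|\le\sqrt N\,\E[W_1\mathbf 1_{\{W_1>\sqrt N\}}]\le b^d,
\qquad
N^{1-m/2}\,\E\widetilde X_1(\bsx)^m\le\E\widetilde X_1(\bsx)^2\le b^d .
\]
So \eqref{eq:ros} bounds $\E|\widetilde Z_N(U)|^m$ uniformly in $N$, and we
conclude as in (b).
\end{proof}

\begin{remark}
The idea behind \eqref{eq:square} is classical. With $s=S_\varrho(x)$ and
$h(s)=\varrho(x)$, minimizing $J$ means minimizing $\int s^{p/2}h(s)\rd s$ over
$h\ge0$ with $\int h=\int h^2=1$. This is an extremal problem of Carlson--Levin
type \cite{Le48}. For $p=4$ it is, up to scaling, the problem solved by Hodges
and Lehmann~\cite{HL56}, whose solution is known as the Epanechnikov kernel.
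Comparing $h$ directly with the truncated extremal function is the usual way to
treat that problem. Our observation is that $J$ has this form.
\end{remark}

\begin{remark}\label{rem:noother}
For $p\ge5$, no other density $\varrho$ satisfies the bound in \eqref{eq:main}
in all dimensions with untruncated weights. Indeed, for $p\ge2$ we have
$\E|Z_N(\bsx)|^p\ge\sigma(\bsx)^p$. Also
$\prod_jS_\varrho(x_j)^{1/2}\le\sigma(\bsx)+x_1\cdots x_d$. By \eqref{eq:red}
and the triangle inequality in $L_p$,
\[
N^{1/2}\,\nav_p(N,d,\varrho_d)\ge\bigl((p+1)J(\varrho)\bigr)^{d/p}-1
\qquad\text{for all }N,d .
\]
If $\varrho$ is not optimal, then $((p+1)J(\varrho))^{1/p}>\sqrt b$, and the
bound fails for large $d$.
\end{remark}

\begin{remark}\label{rem:small}
For $1\le p\le2$ we have instead $\E|Z_N(\bsx)|^p\le\sigma(\bsx)^p$. In this
range, \eqref{eq:red} and part~(a) give
\[
\nav_p(N,d,\varrho_d^\ast)\le\Bigl(\frac{p+2}{p+1}\Bigr)^{d/2}N^{-1/2}
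\qquad\text{for all }N,d,
\]
with the constant $1$ in place of $\gamma_p\le1$.
\end{remark}

\section{Large weights, and open problems}\label{sec:stab}

In \cite[Section~5]{NP} large weights are discussed as a practical risk, and
it is suggested to keep the density away from zero. By
Theorem~\ref{thm:main}(c), some precaution is needed for $p\ge5$ even to make
the $p$-average finite. The suggestion of \cite{NP} leads to a second repair,
which keeps the weights $1/(N\varrho_d(\bst_k))$ but changes the density.

\begin{remark}
Fix $p\in[1,\infty)$ and $d$. For $0<\delta<1$ let
$\varrho^\delta=(1-\delta)\varrho^\ast+\delta$, with variance function
$\sigma_\delta^2$. Now the $W_k$ are bounded, so the proof of (b) works for
every $p$ and gives the limit $\gamma_p(p+1)^{d/p}\|\sigma_\delta\|_p$. From
\[
\sigma_\delta(\bsx)^2\le(1-\delta)^{-d}\prod_{j=1}^dS^\ast(x_j)-\prod_{j=1}^dx_j^2
\]
we get $\limsup_{\delta\to0}\|\sigma_\delta\|_p\le\|\sigma\|_p$. The inequality
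in \eqref{eq:main} is strict, because the term $\prod_jx_j^2$ was dropped in
\eqref{eq:red}. Hence $\varrho^\delta$ satisfies the upper bound in
\eqref{eq:main} for all $\delta\le\delta_0(p,d)$, where $\delta_0(p,d)>0$. By
Remark~\ref{rem:noother}, the dependence on $d$ cannot be removed for $p\ge5$.
\end{remark}

\paragraph{Open problems.}
The arguments above leave two questions unanswered.
\begin{enumerate}
\item Let $p>2$. Is there a truncation of the weights for which the normalized
$p$-average is at most $C(p)\,((p+2)/(p+1))^{d/2}N^{-1/2}$ for all $N$ and
$d$? This is a variant of the first open problem of \cite{NP}.

\item For $p=1$, non-negative weights and a fixed error reduction
$\varepsilon\in(0,1)$, the required number of points grows exponentially in
$d$. The base is at least $\frac12+\frac1{\sqrt3}$ by \cite{DS26}, and at most
$\frac32$ by Remark~\ref{rem:small}. What is the true rate?
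\end{enumerate}

\end{document}
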